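# The Effective Sample Size of a Vanishing AI Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic labels from a generative model can enter a moment condition model through a Dirichlet process prior, whose posterior draws are projected by exponentially tilted empirical likelihood. The concentration parameter $\alpha$ is usually read as a prior sample size. We ask what the prior is worth when the observed data alone cannot solve the moment equations, as in logistic regression with separable data. For $p/n\to\kappa$ and any positive $\alpha=o(n)$, there are three regimes. Below the Candès–Sur threshold the prior is negligible. Between that threshold and $\kappa=1$, the projection is unique, and the prior randomly censors the labels that it disputes. For $\kappa>1$, the minimum-norm projection weights synthetic and observed labels equally. We derive the limiting posterior in the last two regimes, including a Gaussian limit for predicted logits. For weak signals, the prior is worth $0$, $n\log\{1/(2-2\kappa)\}$ and $n$ observations in the three regimes, however small $\alpha$ is.

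*Keywords:* Bayesian nonparametrics, Dirichlet process, Effective sample size, Exponentially tilted empirical likelihood, Separation.

## 1 Introduction

Many parameters are defined as solutions of moment equations. For a binary outcome $y$ and covariates $x\in\mathbb R^p$, a leading example is the logistic score condition
$$
\mathbb E\big[x\{y-\eta(x^\top\beta)\}\big]=0,\qquad \eta(u)=(1+e^{-u})^{-1}.\tag{1}
$$
Building on Fong et al. (2019) and O'Hagan and Ročková (2025), Li, Kankanala and Ročková (2026) bring generative AI into moment models through a prior $F\sim\mathrm{DP}(\alpha,F_{\rm AI})$ on the sampling distribution. Each posterior draw of $F$ is mapped to a parameter by the exponentially tilted empirical likelihood (ETEL) criterion of Schennach (2007). They interpret $\alpha$ as a prior sample size. In fixed dimension, they prove consistency when $\alpha=o(n)$, and show that the prior does not affect the Gaussian limit when $\alpha=o(\sqrt n)$.

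Their return prediction application lies outside this theory. It fits (1) with $n=1{,}253$ training observations and $p=10{,}000$ text features, and $F_{\rm AI}$ attaches synthetic labels to the observed covariates. With so many features one expects the data to be linearly separable. Then no positive reweighting of the sample solves (1), and a root exists only because of the prior. How many observations is the prior worth in this situation?

The answer is simplest when the true and synthetic label probabilities are both close to $1/2$. If $p/n\to\kappa$ and $0<\alpha=o(n)$, the effective prior sample size, defined in Section 5.1, is as follows.

| $\kappa<1/2$ | $1/2<\kappa<1$ | $\kappa>1$ |
|:-:|:-:|:-:|
| $0$ | $n\log\dfrac1{2-2\kappa}$ | $n$ |

At $p=0.9n$, for example, a prior with $\alpha=1$, or with $\alpha=e^{-n}$, counts as $1.6n$ observations.

Our main results determine the posterior behind this table for signals of any fixed strength. The central case is the middle regime, where the projection is unique and no selection rule is involved. There the Dirichlet weights act as exponential clocks, each running at the rate at which the AI contradicts the observed label. We obtain the limiting signal component of a posterior draw, the angle between two draws, and the test error of the posterior predictive classifier. The limits $n\to\infty$ and $\alpha/n\to0$ are taken jointly, at any relative speed.

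The closest earlier work gives exact high-dimensional asymptotics for point estimators regularized by artificial responses. Li and Huang (2024) treat the catalytic priors of Huang et al. (2020), while Sterzinger and Kosmidis (2023) and Sterzinger (2026) treat Diaconis–Ylvisaker priors. In those limits the artificial responses have deterministic, non-vanishing weight. Clarté et al. (2024) treat random resampling weights with a fixed law. Here the synthetic weights are random, vanish in total, and differ from one another by unbounded factors, which produces a different limit.

It is known that a vanishing regularizer can leave a trace under separation. Norm penalties select maximum-margin classifiers (Rosset et al., 2004), and Beck et al. (2026) study the implicit bias of deterministic logit penalties. Sethuraman and Tiwari (1982) warned against reading a small $\alpha$ as ignorance, because the prior degenerates to a random point mass. To our knowledge, neither the limit selected by a Dirichlet process posterior under separation nor its effective sample size has been determined before.

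Section 2 defines the projection and Section 3 gives a finite-sample calculation. Section 4 contains the limit theory, and Section 5 works out two consequences. The remaining proofs are in the Supplementary Materials.

## 2 ETEL Projection with Synthetic Labels

We observe $\mathcal D_n=\{(x_i,y_i,\pi_i)\}_{i=1}^n$, where $\pi_i\in(0,1)$ is the probability that the AI assigns label $1$ to observation $i$. The base measure is
$$
F_{\rm AI}=\frac1n\sum_{i=1}^n\big\{\pi_i\delta_{(x_i,1)}+(1-\pi_i)\delta_{(x_i,0)}\big\}.
$$
Write $\gamma=\alpha/n$, $Y_i=2y_i-1$ and $r_i=|y_i-\pi_i|$. Thus $r_i$ is the probability that the AI contradicts $y_i$. A posterior draw has the form
$$
F\propto\sum_{i=1}^n\big\{A_i\delta_{(x_i,y_i)}+B_i\delta_{(x_i,1-y_i)}\big\},\qquad A_i=E_i+A_i',
$$
where the $E_i$ are independent standard exponential variables. We consider two versions of the remaining weights, both independent of the $E_i$.

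* In the *exact posterior*, $A_i'\sim\Gamma(\gamma(1-r_i),1)$ and $B_i\sim\Gamma(\gamma r_i,1)$, all independently.
* In the *truncated sampler*, which is Algorithm 1 of Li et al. (2026), one draws $m$ atoms from $F_{\rm AI}$ and gives them independent $\Gamma(\alpha/m,1)$ weights. Then $A_i'$ and $B_i$ are the total weights of the atoms at observation $i$ that agree and disagree with $y_i$.

Let $P_\beta^*(F)$ minimize $D_{\rm KL}(P\|F)$ among distributions $P$ that satisfy (1). The ETEL projection minimizes $D_{\rm KL}(F\|P^*_\beta(F))$ over $\beta\in\mathbb R^p$. This criterion is nonnegative, and vanishes exactly when $F$ satisfies (1) at $\beta$. Whenever a root exists, the projections are therefore the roots, which are the minimizers of
$$
L(\beta)=\frac1n\sum_{i=1}^n\ell_i(Y_ix_i^\top\beta),\qquad \ell_i(u)=A_i\log(1+e^{-u})+B_i\log(1+e^u).\tag{2}
$$
Under the exact posterior all $B_i$ are positive, so a root always exists. We write $\beta^*$ for the root, taking the one of minimum norm if there are several.

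## 3 Regularization in Finite Samples

For a design with linearly independent rows, the posterior is explicit.

**Proposition 3.1 (Equal weights).** *Suppose the design matrix $\mathbf X$ has rank $n$. Under the exact posterior with any $\alpha>0$, the fitted probabilities $\eta(x_i^\top\beta^*)$ are independent $\mathrm{Beta}(y_i+\gamma\pi_i,\,1-y_i+\gamma(1-\pi_i))$ variables. Moreover, $\mathbb E[\beta^*\mid\mathcal D_n]=\mathbf X^{+}\tilde y$, where $\mathbf X^+$ is the pseudoinverse and*
$$
\tilde y_i=\frac{(y_i-\frac12)+e_i(\pi_i-\frac12)}{\gamma\pi_i(1-\pi_i)},\qquad 1<e_i<1+\gamma^2.
$$

*Proof.* Since $\mathbf X$ has rank $n$, the terms of (2) can be minimized separately, giving $Y_ix_i^\top\beta^*=\log(A_i/B_i)$. This proves the first claim. Let $\psi$ be the digamma function. Using $\psi(u)=\psi(1+u)-1/u$, the mean of the $i$th logit is
$$
\frac{y_i+\pi_i-1}{\gamma\pi_i(1-\pi_i)}+\psi(1+\gamma\pi_i)-\psi(1+\gamma(1-\pi_i)).
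$$
Now apply the mean value theorem, with $0<\psi'<2$ on $[1,\infty)$. ∎

The nominal weight of the AI relative to an observed label is $\gamma$, but its weight in $\tilde y_i$ always exceeds one. With $\alpha=200$ and $n=1{,}253$, as in Li et al. (2026), we have $\gamma\approx0.16$ and $1<e_i<1.03$.

This effect is missed if one projects the posterior mean of $F$. That projection has logits $Y_i\log(1/\gamma)+O(1)$, so its direction forgets the AI as $\gamma\to0$. Regression on transformed Dirichlet labels was used by Milios et al. (2018) as a computational device; here it arises from the projection itself.

## 4 Asymptotic Theory

When $p<n$, the terms of (2) compete and there is no closed form. We work under two assumptions.

**Assumption 1 (Design).** We have $x_i=(X_i,\tilde x_i)\in\mathbb R^k\times\mathbb R^{d}$, with $k$ fixed and $p/n=(k+d)/n\to\kappa\in(0,\infty)$. The triples $(X_i,y_i,\pi_i)$ are i.i.d. copies of a fixed $(X,y,\pi)$ such that $\mathbb E[XX^\top]=I_k$, $0<\mathbb P(y=1\mid X)<1$ almost surely, and $\pi$ is bounded away from $0$ and $1$. The $\tilde x_i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of these triples.

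**Assumption 2 (Vanishing AI prior).** We have $\alpha>0$ and $\gamma=\alpha/n\to0$. Draws come either from the exact posterior, in which case we set $\mu=\infty$ and $\Lambda(t)=t$, or from the truncated sampler with $m/n\to\mu\in(0,\infty)$, in which case $\Lambda(t)=\mu(1-e^{-t/\mu})$.

The informative covariates $X$ need not be Gaussian and may include an intercept. The logistic model may be misspecified, and the AI may use information beyond $X$.

### 4.1 The Censoring Curve

The $i$th term of (2) is minimized at the margin $\log(A_i/B_i)$. Write this margin as $T_i/\gamma$, and call $T_i$ the *clock* of observation $i$. Missing the preferred margin costs an amount of order $e^{-T_i/\gamma}$, so observations with earlier clocks have overwhelming priority. This suggests that the projection fixes margins in the order of the clocks, while keeping the other observations correctly classified, until no freedom remains. The following definitions locate that time.

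Let $U=(2y-1)X$ and $r=|y-\pi|$. Given $(X,y,\pi)$, let $T,T'\in(0,\infty]$ be independent with survival function $e^{-r\Lambda(t)}$. Let $Z\sim\mathcal N(0,1)$ be independent of all these variables. With $v_-=\max(-v,0)$, define
$$
\rho_t(v,T)=\begin{cases}-v,&T<t,\\ v_-,&T\ge t,\end{cases}\qquad
R_t(a,s)=\mathbb E\Big[\rho_t\big(Z+a^\top U-s(T\wedge t),\,T\big)^2\Big],
$$
and
$$
h(t)=\min_{a\in\mathbb R^k,\ s\ge0}R_t(a,s).
$$
By Lemma A.1, $h$ is continuous and strictly increasing. Put
$$
\kappa_0=h(0)=\min_a\mathbb E(Z+a^\top U)_-^2\le\tfrac12,\qquad \kappa_1=\lim_{t\to\infty}h(t).
$$
For the exact posterior, $\kappa_1=1$. For Gaussian logistic models, $\kappa_0$ is the separation threshold of Candès and Sur (2020).

### 4.2 Three Regimes

Below $\kappa_0$, the usual reading of $\alpha$ is correct.

**Theorem 4.1 (Negligible prior).** *Suppose Assumptions 1–2 hold and $\kappa<\kappa_0$. Let $\beta^{\rm BB}$ be the draw with $\alpha=0$ computed from the same $E_i$. Then $\beta^*$ and $\beta^{\rm BB}$ exist with probability tending to one, and $\|\beta^*-\beta^{\rm BB}\|\xrightarrow{\mathbb P}0$.*

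Split $\beta^*=(\beta^*_1,\beta^*_2)\in\mathbb R^k\times\mathbb R^d$, and let $\beta^{**}$ be a second draw, independent of $\beta^*$ given $\mathcal D_n$. Let $Z_q=qZ+\sqrt{1-q^2}\,\tilde Z$, with $\tilde Z$ another independent standard normal variable.

**Theorem 4.2 (Random censoring).** *Suppose Assumptions 1–2 hold and $\kappa_0<\kappa<\kappa_1$. Let $t_*$ solve $h(t_*)=\kappa$, let $(a_*,s_*)$ be the unique minimizer of $R_{t_*}$, and set*
$$
\rho(z,T)=\rho_{t_*}\big(z+a_*^\top U-s_*(T\wedge t_*),T\big).
$$
*The equation*
$$
\kappa q=\mathbb E\big[\rho(Z,T)\,\rho(Z_q,T')\big]\tag{3}
$$
*has a unique solution $q\in(0,1)$. With probability tending to one, the ETEL projection exists and is unique. Moreover,*
$$
\frac{\beta_1^*}{\|\beta_2^*\|}\xrightarrow{\mathbb P}a_*,\qquad
\frac1{\gamma\|\beta_2^*\|}\xrightarrow{\mathbb P}s_*,\qquad
\frac{\beta_2^{*\top}\beta_2^{**}}{\|\beta_2^*\|\,\|\beta_2^{**}\|}\xrightarrow{\mathbb P}q.\tag{4}
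$$

The limits depend on the AI through $r$, but do not depend on $\alpha$. When $s_*=0$, as in both examples of Section 5, observations with $T_i<t_*$ lie asymptotically on the decision boundary of the normalized draw. Their labels are in effect censored, and the labels that the AI disputes are censored most often.

**Theorem 4.3 (Interpolation).** *Suppose Assumptions 1–2 hold for the exact posterior and $\kappa>1$. Put*
$$
\theta=\frac1\kappa\,\mathbb E\Big[\frac Ur\Big]=\frac1\kappa\,\mathbb E\Big[X\,\frac{y+\pi-1}{\pi(1-\pi)}\Big].
$$
*Then (4) holds with*
$$
s_*=\Big\{\frac{\kappa-1}{\mathbb E(T-\theta^\top U)^2}\Big\}^{1/2},\qquad a_*=s_*\theta,\qquad q=\frac{\mathbb E(r^{-1}-\theta^\top U)^2}{\mathbb E(T-\theta^\top U)^2}\in(0,1).
$$

### 4.3 Asymptotic Normality

The limits in (4) determine the posterior at a new observation $(x_0,y_0)$, where $x_0=(X_0,\tilde x_0)$. We write $\overset{\mathbb P}{\rightsquigarrow}$ for weak convergence of conditional laws in probability.

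**Theorem 4.4 (Gaussian limit for predictions).** *In the setting of Theorem 4.2 or 4.3, there are statistics $\xi_n=\xi_n(\mathcal D_n,x_0)$, asymptotically $\mathcal N(0,q)$ and independent of $(X_0,y_0)$, such that*
$$
\frac{x_0^\top\beta^*}{\|\beta_2^*\|}-a_*^\top X_0-\xi_n\ \Big|\ \mathcal D_n,x_0\ \overset{\mathbb P}{\rightsquigarrow}\ \mathcal N(0,1-q).
$$
*The classifier that predicts $1$ when $\mathbb E[\eta(x_0^\top\beta^*)\mid\mathcal D_n,x_0]>1/2$ has error probability converging to $\mathbb E\,\Phi(-a_*^\top U/\sqrt q)$.*

## 5 What the Prior Is Worth

### 5.1 Effective Sample Size

Let $f$ and $f_{\rm AI}$ be bounded functions, and consider the weak signals
$$
\mathbb P(y=1\mid X)=\tfrac12+\varepsilon f(X),\qquad \pi=\tfrac12+\varepsilon f_{\rm AI}(X).
$$
As a benchmark, take $p=k$ fixed and a persistent prior $\alpha=\gamma_0n$. By the implicit function theorem, the root of (1) under the limiting mixture is
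$$
\frac{4\varepsilon}{1+\gamma_0}\,\mathbb E[X(f+\gamma_0f_{\rm AI})]+o(\varepsilon).
$$
We therefore say that a prior has *effective sample size* $\gamma_{\rm eff}\,n$ if, to first order, the posterior combines the two signals as $f+\gamma_{\rm eff}f_{\rm AI}$. For $\kappa<1/2$ and small $\varepsilon$, Theorem 4.1 shows that a vanishing prior has no effect.

**Corollary 5.1.** *As $\varepsilon\to0$,*
$$
a_*=C_\kappa\,\varepsilon\,\mathbb E[X(f+\gamma_{\rm eff}f_{\rm AI})]+o(\varepsilon),
$$
*where $C_\kappa>0$ depends only on $\kappa$, and*

1. *$\gamma_{\rm eff}=\log\{1/(2-2\kappa)\}$ if $1/2<\kappa<1-e^{-\mu/2}/2$;*
2. *$\gamma_{\rm eff}=1$ if $\kappa>1$ and the posterior is exact.*

In the first case the effective sample size depends on neither $\alpha$ nor $m$. It exceeds $n$ once $\kappa>1-e^{-1}/2\approx0.816$, and for the exact posterior it diverges as $\kappa\uparrow1$.

### 5.2 Overruling the Data

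A vanishing prior can also reverse a strong signal. Let $k=1$ and let $X=\pm1$ with equal probabilities. Given $X$, suppose the observed label equals $\mathbf 1\{X=1\}$ with probability $p_0\in(1/2,1)$, and the AI label does so with probability $p_1\in(0,1/2)$.

**Corollary 5.2.** *For the exact posterior and $\kappa_0<\kappa<1$, the limiting error in Theorem 4.4 exceeds $1/2$ if and only if*
$$
\kappa>1-(1-p_0)\Big(\frac{1-p_0}{p_0}\Big)^{p_1/(1-2p_1)}.
$$
*For $\kappa>1$, it exceeds $1/2$ if and only if $p_0+p_1<1$.*

The first threshold is always below one. Thus any AI that points the wrong way, however slightly, makes the posterior worse than guessing over a range of dimensions. For $p_0=0.6$ and $p_1=0.25$, the threshold is about $0.673$.

## 6 Discussion

The concentration parameter controls the mass of the synthetic atoms. When those atoms are needed for the moment equations to have a root, their influence can remain large as their mass vanishes. Beyond $\kappa_0$, lowering $\alpha$ therefore does not protect against a poor generator, which strengthens the case for correcting the base measure itself (Choi and O'Hagan, 2026).

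Our results concern exact roots on an unrestricted parameter space. An added penalty or early stopping may change the limit. When the design has rank $n$, the truncated sampler has a root only if every observation receives a contradicting label. Proposition 3.1 thus describes the posterior that the sampler approximates, and makes no claim about the numerical results of Li et al. (2026). The boundary cases $\kappa\in\{\kappa_0,1\}$, the truncated sampler with $\kappa\ge\kappa_1$, and non-Gaussian $\tilde x_i$ are not covered by Section 4.

## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Beck, A., Bar Sinai, Y. and Levi, N. (2026). The implicit bias of logit regularization. arXiv:2602.12039.

Bellec, P. C. and Koriyama, T. (2024). Asymptotics of resampling without replacement in robust and logistic regression. Preprint.

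Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Choi, J. and O'Hagan, S. (2026). Supercharging Bayesian inference with reliable AI-informed priors. arXiv:2605.09834.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

Fong, E., Lyddon, S. and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. arXiv:1902.03175.

Huang, D., Stein, N., Rubin, D. B. and Kou, S. C. (2020). Catalytic prior distributions with application to generalized linear models. *Proc. Natl. Acad. Sci.* 117.

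Li, J., Kankanala, S. and Ročková, V. (2026). Empirical likelihood with generative AI. arXiv:2606.00425.

Li, W. and Huang, D. (2024, revised 2026). Regularization using synthetic data for high-dimensional inference. arXiv:2407.04194.

Milios, D., Camoriano, R., Michiardi, P., Rosasco, L. and Filippone, M. (2018). Dirichlet-based Gaussian processes for large-scale calibrated classification. *NeurIPS*.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.

O'Hagan, S. and Ročková, V. (2025). AI-powered Bayesian inference. Preprint.

Rosset, S., Zhu, J. and Hastie, T. (2004). Boosting as a regularized path to a maximum margin classifier. *J. Mach. Learn. Res.* 5.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.* 35.

Sethuraman, J. and Tiwari, R. C. (1982). Convergence of Dirichlet measures and the interpretation of their parameter. In *Statistical Decision Theory and Related Topics III*.

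Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis–Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.

Sterzinger, P. and Kosmidis, I. (2023). Diaconis–Ylvisaker prior penalized likelihood for $p/n\to\kappa\in(0,1)$ logistic regression. arXiv:2311.07419.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.

---

# SUPPLEMENTARY MATERIALS

## A Proofs for the Asymptotic Theory

Sections A.2–A.3 prove Theorem 4.2 in three steps. A posterior draw nearly satisfies the clock constraints at every time before $t_*$. Any two normalized vectors with this property are close. Finally, such vectors can be constructed for two draws at once, with a known inner product. Sections A.4–A.6 prove the other theorems.

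### A.1 Notation

We abbreviate "with probability tending to one" by w.h.p., and set $\beta^*=0$ when no root exists. Let $M=[\mathbf U,G]$ have rows $Y_ix_i^\top$. The $n\times d$ block $G$ has i.i.d. standard normal entries, and is independent of the triples $(X_i,y_i,\pi_i)$ and of all weights. W.h.p., $\|M\|_{\rm op}\le C\sqrt n$.

Set $c_i=\log(A_i/B_i)\in(-\infty,\infty]$ and $T_i=\gamma\max(c_i,0)$. The clocks of the second draw are $T_i'$. Let $K_{t,i}=\{0\}$ if $T_i<t$ and $K_{t,i}=[0,\infty)$ otherwise. The cone $K_t=\prod_iK_{t,i}$ has dual $K_t^*=\{w:w_i\ge0\text{ whenever }T_i\ge t\}$. For $s\ge0$, define the average constraint violation
$$
\Delta_t(\beta,s)=\frac1n\sum_i\operatorname{dist}\big((M\beta)_i-s(T_i\wedge t),\,K_{t,i}\big).
$$
It is subadditive and positively homogeneous in $(\beta,s)$. It is nondecreasing in $t$, because the sets $s(T_i\wedge t)+K_{t,i}$ shrink as $t$ grows.

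For fixed $\delta>0$, w.h.p. fewer than $\delta n$ of the $E_i$ are below $\delta$. By Cauchy–Schwarz, w.h.p. every $v\in[0,\infty)^n$ then satisfies
$$
\frac1n\sum_iv_i\le\frac1{\delta n}\sum_iE_iv_i+\sqrt{\delta/n}\,\|v\|.\tag{5}
$$

We use Gordon's comparison inequality in the following form (Thrampoulidis et al., 2015). Let $\mathbf G$ be a standard Gaussian matrix and $\zeta_1,\zeta_2$ independent standard Gaussian vectors. For compact sets $S_1,S_2$, continuous $\varphi$ and $c\in\mathbb R$,
$$
\mathbb P\Big\{\min_{u\in S_1}\max_{v\in S_2}\big[u^\top\mathbf Gv+\varphi(u,v)\big]<c\Big\}
\le2\,\mathbb P\Big\{\min_{u\in S_1}\max_{v\in S_2}\big[\|v\|\zeta_1^\top u+\|u\|\zeta_2^\top v+\varphi(u,v)\big]\le c\Big\}.\tag{6}
$$
We apply it to $G$ or $G^\top$, conditionally on the triples and weights, and call the Gaussian vectors $z\in\mathbb R^n$ and $\zeta\in\mathbb R^d$. Note that $\|\zeta\|/\sqrt n\to\sqrt\kappa$ in probability.

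### A.2 Auxiliary Lemmas for Theorem 4.2

**Lemma A.1 (The curve $h$).** *For $t>0$, $R_t$ has a unique minimizer. The function $h$ is continuous, strictly increasing and less than one, and $\kappa_1=1$ for the exact posterior. In the setting of Theorem 4.2, $\rho=\rho(Z,T)$ satisfies*
$$
\mathbb E\rho^2=\mathbb E(\partial_z\rho)^2=\kappa.\tag{7}
$$

*Proof.* Let $t>0$ and $\tau=T\wedge t>0$. For $a\ne0$, Assumption 1 implies that $a^\top U$ takes both signs with positive probability. Hence $(a,s)\mapsto a^\top U-s\tau$ is injective into $L^2$, and
$$
\mathbb E(a^\top U-s\tau)_-^2>0\qquad\text{for }(a,s)\ne0,\ s\ge0.\tag{8}
$$
For each value of $T$, the map $v\mapsto\mathbb E_Z\,\rho_t(Z+v,T)^2$ is strictly convex, so $R_t$ is strictly convex. By Jensen's inequality, $R_t$ dominates the left side of (8), which is homogeneous of degree two. Thus $R_t$ is coercive, locally uniformly in $t>0$, and has a unique minimizer.

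Since $T$ has no finite atoms, $R_t(a,s)$ is jointly continuous, so $h$ is continuous on $(0,\infty)$. Also, $R_t(a,s)$ is the mean squared distance from $Z+a^\top U$ to the set $\{sT\}$ if $T<t$, or $[st,\infty)$ otherwise. These sets shrink as $t$ grows, and the distance increases with positive probability. Hence $h$ is strictly increasing. Continuity at zero follows from $h(0)\le h(t)\le R_t(a,0)\to R_0(a,0)$ for every $a$. Furthermore,
$$
\mathbb P(T<t)\le h(t)\le R_t(0,0)=1-\tfrac12\mathbb P(T\ge t)<1,
$$
which gives $\kappa_1=1$ for the exact posterior.

At $t_*$, the first-order conditions are $\mathbb E[\rho U]=0$ and $s_*\mathbb E[\rho\tau]=0$. Since $\rho_t(v,T)^2=-v\rho_t(v,T)$, they give $\kappa=\mathbb E\rho^2=-\mathbb E[Z\rho]=-\mathbb E\,\partial_z\rho$, using Stein's identity. As $\partial_z\rho\in\{0,-1\}$, (7) follows. ∎

Write $\mathsf m_i=(X_i,y_i,\pi_i,T_i,T_i')$ and $\mathsf m=(X,y,\pi,T,T')$, with clocks in $[0,\infty]$. Call $\varphi(\mathsf m,z)$ *regular* if it is continuous except at finitely many clock values in $(0,\infty)$, and $|\varphi|\le C(1+\|X\|^2+\|z\|^2)$.

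**Lemma A.2 (Clocks).** *We have $\mathbb E(A_i'+B_i)^2\to0$ and $\mathbb E\{\gamma(c_i)_-\}^2\to0$. If $z,z_1,\dots,z_n$ are i.i.d. Gaussian vectors of fixed dimension, independent of $\mathsf m$ and the $\mathsf m_i$, then for every regular $\varphi$,*
$$
\frac1n\sum_i\varphi(\mathsf m_i,z_i)\xrightarrow{\mathbb P}\mathbb E\varphi(\mathsf m,z).
$$

*Proof.* The variable $A_i'+B_i$ is gamma with shape $\gamma$, or conditionally gamma with shape $\alpha N_i/m$, where $N_i\sim\mathrm{Bin}(m,1/n)$. Its second moment is $O(\gamma)$ in both cases. The second claim follows from $(c_i)_-\le B_i+|\log E_i|$.

A $\Gamma(c,1)$ variable can be written as $WV^{1/c}$, with $W\sim\Gamma(1+c,1)$ and $V$ uniform and independent of $W$. As $c\to0$, its logarithm multiplied by $-c$ therefore converges to a standard exponential variable. Since $\gamma\log A_i\to0$ in probability, $T_i$ converges in law to $\mathrm{Exp}(r_i)$ for the exact posterior, given $r_i$.

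For the truncated sampler, the number of contradicting atoms at $i$ converges to $\mathrm{Poisson}(\mu r_i)$. For each of their weights $w$, $-\gamma\log w$ converges to an exponential variable of mean $\mu$, and $-\gamma\log B_i$ converges to the minimum of these. That minimum has survival function $e^{-r_i\Lambda(t)}$.

In both cases, the same argument shows that $(\mathsf m_1,\mathsf m_2)$ converges to two independent copies of $\mathsf m$. The $\mathsf m_i$ are exchangeable, so Chebyshev's inequality proves the claim for bounded $\varphi$. The general case follows by truncation. ∎

**Lemma A.3 (Posterior draws obey the clocks).** *If $0<t'<t$ and $h(t)<\kappa$, then any minimizer $\beta^*$ of $L$ satisfies*
$$
\Delta_{t'}(\gamma\beta^*,1)=o_p(1+\gamma\|\beta^*\|).
$$

*Proof.* We first construct a comparison point. Choose $a$ and $s>0$ with $R_t(a,s)<\kappa$, and put $v_i=(\gamma c_i)\wedge t$. Apply (6) to
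$$
\min_{w\in K_t^*,\ \|w\|=1}\ \max_{\|b\|=1}\ w^\top(Gb+\mathbf Ua-sv).
$$
By Lemma A.2, the comparison problem has value at least
$$
\|\zeta\|-\operatorname{dist}(z+\mathbf Ua-sv,K_t)=\sqrt n\,\big\{\sqrt\kappa-\sqrt{R_t(a,s)}+o_p(1)\big\}.
$$
The min-max is therefore nonnegative w.h.p. By the separation theorem, the compact convex set $\{Gb+\mathbf Ua-sv:\|b\|\le1\}$ then meets $K_t$. For such a $b$, let $\beta^0=(a,b)/(s\gamma)$ and $u^0=M\beta^0$. Then $u_i^0=c_i$ if $T_i<t$, and $u_i^0\ge t/\gamma$ otherwise.

Put $D_i=\ell_i-\inf\ell_i\ge0$. If $T_i<t$, then $D_i(u_i^0)=0$. Otherwise $B_i\le A_ie^{-t/\gamma}$, so $D_i(u_i^0)\le A_ie^{-t/\gamma}(2+u_i^0)$. With $u^*=M\beta^*$, optimality and Cauchy–Schwarz give
$$
\frac1n\sum_iD_i(u_i^*)\le\frac1n\sum_iD_i(u^0_i)=O_p(\gamma^{-1}e^{-t/\gamma}).\tag{9}
$$

For a lower bound, let $\bar c_i=c_i\wedge(t'/\gamma)$ and note that $\ell_i'(u)=A_i(e^{u-c_i}-1)/(1+e^u)$. Since $(e-1)/(e+1)>1/3$,
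$$
\ell_i'(\bar c_i-1)\le-\tfrac13E_ie^{-t'/\gamma}\ \text{ for all }i,\qquad
\ell_i'(\bar c_i+1)\ge\tfrac13E_ie^{-t'/\gamma}\ \text{ if }T_i<t'.
$$
Let $\delta_i=\operatorname{dist}(u_i^*-\bar c_i,K_{t',i})$. Convexity gives $D_i(u_i^*)\ge\frac13E_ie^{-t'/\gamma}(\delta_i-1)_+$. Together with (9), this yields
$$
\frac1n\sum_iE_i\,\gamma\delta_i=O_p\big(\gamma+e^{-(t-t')/\gamma}\big)=o_p(1).
$$
The vector $(\gamma\delta_i)_i$ has norm $\sqrt n\,O_p(1+\gamma\|\beta^*\|)$. Applying (5) with $\delta$ arbitrarily small gives $n^{-1}\sum_i\gamma\delta_i=o_p(1+\gamma\|\beta^*\|)$. This average differs from $\Delta_{t'}(\gamma\beta^*,1)$ by at most $n^{-1}\sum_i\gamma(c_i)_-=o_p(1)$. ∎

The next inequality is a dual variant of the Wasserstein bound for projections of Gaussian data in Montanari and Zhou (2022).

**Lemma A.4 (Dual inequality).** *Fix $t\ge0$. Let $\beta_n=(a_n,b_n)$ and $s_n\ge0$ be random, with $\|\beta_n\|+s_n=O_p(1)$ and $\Delta_t(\beta_n,s_n)=o_p(1)$. Put $\nu_n=n^{-1}\mathbf 1^\top Gb_n$. Let $(a,s,\sigma,\nu)$ lie in the support of a subsequential weak limit of the tight sequence $(a_n,s_n,\|b_n\|,\nu_n)$. Then*
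$$
0\le\mathbb E\big[\omega\{\sigma Z+a^\top U-s(T\wedge t)\}\big]+\lambda\nu+\sigma\sqrt{\kappa\,\mathbb E(\omega-\lambda)^2}\tag{10}
$$
*for every $\lambda\in\mathbb R$ and every square-integrable $\omega=\omega(\mathsf m,Z)$ that is nonnegative on $\{T\ge t\}$.*

*Proof.* By density, we may take $\omega$ regular with $|\omega|\le C_\omega$. Write $\tau=T\wedge t$ and $\boldsymbol\tau=(T_i\wedge t)_i$. For $\epsilon>0$, let
$$
\mathcal W=\big\{w\in K_t^*:\ \|w\|_\infty\le C_\omega,\ \|n^{-1}\mathbf U^\top w-\mathbb E[\omega U]\|\le\epsilon,\ |n^{-1}\boldsymbol\tau^\top w-\mathbb E[\omega\tau]|\le\epsilon\big\}.
$$
This compact set does not depend on $G$. By Lemma A.2, it contains $w^0=(\omega(\mathsf m_i,z_i))_i$ w.h.p.

Apply (6) to $\min_{\|b\|=1}\max_{w\in\mathcal W}(\lambda\mathbf 1-w)^\top Gb$. Choosing $w^0$ shows that the comparison problem has value at least $(\lambda\mathbf 1-w^0)^\top z-\|w^0-\lambda\mathbf 1\|\,\|\zeta\|$. Hence, w.h.p., for every $b\in\mathbb R^d$ some $w\in\mathcal W$ satisfies
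$$
n^{-1}(w-\lambda\mathbf 1)^\top Gb\le\|b\|\Big\{\mathbb E[\omega Z]+\sqrt{\kappa\,\mathbb E(\omega-\lambda)^2}+\epsilon\Big\}.
$$
Every $w\in\mathcal W$ also satisfies
$$
n^{-1}w^\top(Gb_n+\mathbf Ua_n-s_n\boldsymbol\tau)\ge-C_\omega\Delta_t(\beta_n,s_n).
$$
So the right side of (10), evaluated at $(a_n,s_n,\|b_n\|,\nu_n)$, is at least $-\epsilon(\|a_n\|+s_n+\|b_n\|)-o_p(1)$. Since $\epsilon$ is arbitrary, every limit law is supported in the closed half-space (10). ∎

When $\kappa_0<\kappa<\kappa_1$, call a random sequence $(\beta_n,s_n)$ *critical* if $\|\beta_n\|+s_n=O_p(1)$ and $\Delta_t(\beta_n,s_n)=o_p(1)$ for every $t<t_*$.

**Lemma A.5 (Rigidity).**

1. *If $h(t)>\kappa$, then $\inf_{\|\beta\|=1}\Delta_t(\beta,0)$ is bounded away from zero in probability.*
2. *Every critical sequence satisfies $(a_n,s_n)=\|b_n\|(a_*,s_*)+o_p(1)$.*
3. *Two critical sequences with $\|b_n\|=\|\tilde b_n\|=1$ satisfy $\|b_n-\tilde b_n\|=o_p(1)$.*

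*Proof.* Consider a point satisfying (10). If $\sigma=0$, take $\lambda=0$ and $\omega=(a^\top U-s\tau)_-$. As in (8), this gives $a=0$, and also $s=0$ when $t>0$. Taking $\omega=0$ gives $\nu=0$.

If $\sigma>0$, divide by $\sigma$ so that $\sigma=1$. Take $\lambda=0$ and $\omega=\rho_t(Z+a^\top U-s\tau,T)$. Then (10) reads $0\le-R_t(a,s)+\sqrt{\kappa R_t(a,s)}$, so
$$
R_t(a,s)\le\kappa.\tag{11}
$$

Suppose part 1 fails. Then, along a subsequence, there are $\epsilon_n\to0$ and events of probability bounded below on which some unit vector has $\Delta_t(\beta,0)\le\epsilon_n$. Let $\beta_n$ be that vector on these events and zero elsewhere, and take $s_n=0$. Since (11) is impossible, every support point has $\sigma=0$ and $a=0$. Thus $\|\beta_n\|\to0$ in probability, a contradiction.

For part 2, (10) holds for all $t<t_*$. It extends to $t_*$ by applying it to $\omega\mathbf 1\{T\notin[t,t_*)\}$ and letting $t\uparrow t_*$. When $\sigma=1$, (11) and $h(t_*)=\kappa$ force $(a,s)=(a_*,s_*)$. Every support point therefore satisfies $(a,s)=\sigma(a_*,s_*)$, which proves part 2.

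For part 3, take $\sigma=1$ and $\omega=\rho$ in (10), obtaining
$$
0\le-\kappa+\lambda\nu+\sqrt{\kappa\,\mathbb E(\rho-\lambda)^2}\qquad\text{for all }\lambda.
$$
Equality holds at $\lambda=0$, so the derivative vanishes there and $\nu=\mathbb E\rho$. Every critical sequence thus satisfies
$$
\nu_n+a_n^\top\mathbb EU=C_*\|b_n\|+o_p(1),\qquad C_*=\mathbb E[\rho+Z+a_*^\top U].
$$
Here $C_*>0$, because the integrand is nonnegative, and is positive when $T\ge t_*$ and $Z$ is large. The left side is linear in $\beta_n$, and a sum of critical sequences is critical. Hence $\|b_n+\tilde b_n\|=2+o_p(1)$, and the parallelogram law finishes the proof. ∎

The last lemma uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Functions act on vectors row by row.

**Lemma A.6 (Construction).** *Let $(Z_1,\dots,Z_J)$ be centered Gaussian and independent of $\mathsf m$. Let $f_j=f_j(\mathsf m,Z_1,\dots,Z_{j-1})$ be regular, with at most linear growth, and suppose $\mathbb E[f_jf_l]=\kappa\,\mathbb E[Z_jZ_l]$ for all $j,l$. On an extended probability space there are $b_j\in\mathbb R^d$ and $z_j\in\mathbb R^n$ such that the rows of $[z_1,\dots,z_J]$ are i.i.d. copies of $(Z_1,\dots,Z_J)$, independent of the $\mathsf m_i$, and*
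$$
b_j^\top b_l=\mathbb E[Z_jZ_l],\qquad \|Gb_j-z_j-f_j(\mathsf m,z_1,\dots,z_{j-1})\|=o_p(\sqrt n).
$$

*Proof.* The Gram–Schmidt procedure uses the same coefficients for the $Z_j$ and the $f_j$, and the conclusion is preserved by these linear operations. Linearly dependent terms can be dropped, by Lemma A.2. We may thus assume that the $Z_j$ are i.i.d. standard normal.

We proceed by induction. Let $w_1,\dots,w_j$ orthonormalize the vectors $f_l(\mathsf m,z_1,\dots,z_{l-1})$, $l\le j$. By Lemma A.2, $\|\sqrt d\,w_j-f_j\|=o_p(\sqrt n)$. Let $P_j$ and $Q_j$ project onto the orthogonal complements of $w_1,\dots,w_j$ and of $b_1,\dots,b_j$. The induction hypothesis is that, given the $\mathsf m_i$ and the first $j-1$ steps, $G_{j-1}=GQ_{j-1}$ has the law of $P_{j-1}\tilde GQ_{j-1}$ for an independent standard Gaussian matrix $\tilde G$. This holds for $j=1$.

Write $G_{j-1}^\top w_j=\chi_jb_j$, with $\chi_j\ge0$ and $\|b_j\|=1$. Then $b_j$ is orthogonal to the earlier $b_l$, and $\chi_j=\sqrt d\,\{1+o_p(1)\}$. Moreover,
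$$
Gb_j=\chi_jw_j+P_jG_{j-1}b_j,\qquad G_j=P_jG_{j-1}Q_j.
$$
The matrix $P_jG_{j-1}$ is conditionally independent of $G_{j-1}^\top w_j$. Given also the latter, $P_jG_{j-1}b_j$ is therefore $\mathcal N(0,P_j)$ and independent of $G_j$, which has the required law. Set $z_j=P_jG_{j-1}b_j+(I-P_j)\tilde z_j$, with $\tilde z_j$ a new standard Gaussian vector. Then $z_j$ is standard Gaussian and independent of the past, and $\|Gb_j-\chi_jw_j-z_j\|=O_p(1)$. ∎

### A.3 Proof of Theorem 4.2

*Existence.* If the convex function $L$ is not coercive, some unit vector $\beta$ satisfies $M\beta\ge0$ and $(M\beta)_i=0$ whenever $B_i>0$. Then $\Delta_t(\beta,0)=0$ for all $t$. Lemma A.5(1), with $t>t_*$, excludes this w.h.p. In particular $M$ has full column rank, so $L$ is strictly convex and has a unique minimizer.

*One draw.* By Lemma A.3, the sequence $(\beta_n,s_n)=(\gamma\beta^*,1)/(1+\gamma\|\beta^*\|)$ is critical. Lemma A.5(2) gives $1=\|\beta_n\|+s_n\le C\|b_n\|+o_p(1)$, so we may divide by $\|b_n\|$. It follows that
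$$
\Big(\frac{\beta^*}{\|\beta_2^*\|},\ \frac1{\gamma\|\beta_2^*\|}\Big)\tag{12}
$$
is critical. Lemma A.5(2) now gives the first two limits in (4).

*Two draws.* We couple two iterations, as in Clarté et al. (2024), and use a contraction argument of the kind in Bellec and Koriyama (2024). For $c\in[-1,1]$, define
$$
\Psi(c)=\kappa^{-1}\mathbb E[\rho(Z,T)\rho(Z_c,T)],\qquad \Xi(c)=\kappa^{-1}\mathbb E[\rho(Z,T)\rho(Z_c,T')].
$$
A Hermite expansion in $z$ gives $\Psi(c)=\sum_l\Psi_lc^l$ with $\Psi_l\ge0$. By (7), $\sum_l\Psi_l=\sum_ll\Psi_l=1$. Since $\rho$ is not affine on $\{T\ge t_*\}$, some $\Psi_l$ with $l\ge2$ is positive. The inequality $1-c^l\le l(1-c)$, strict for $l\ge2$ and $c<1$, then gives $\Psi(c)>c$ on $[-1,1)$. The iterates of $\Psi$ therefore converge to one from any starting point.

Let $\bar\rho$ be the conditional mean of $\rho$ given $(X,y,\pi,Z)$. The same expansion shows that $\Xi$ maps $[-1,1]$ into itself with Lipschitz constant at most $\kappa^{-1}\mathbb E(\partial_z\bar\rho)^2$. This constant is below one by (7) and Jensen's inequality, which is strict because $\partial_z\rho$ depends on $T$ when $Z$ is large. Similarly, $\Xi(1)=\kappa^{-1}\mathbb E\bar\rho^2<1$. Also $\Xi(0)>0$, because $\mathbb E[\rho\mid X,y,\pi]>0$ on the event $\{a_*^\top U\le0\}$, which has positive probability. Thus (3) has a unique solution $q$, it lies in $(0,1)$, and the iterates of $\Xi$ converge to it.

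Now define Gaussian variables in the order $Z_1=Z_1',Z_2,Z_2',Z_3,Z_3',\dots$. Attach to them the functions
$$
f_1=\sqrt\kappa,\qquad f_{j+1}=\rho(Z_j,T),\qquad f'_{j+1}=\rho(Z'_j,T').
$$
Recursively, let the covariance of two variables be $\kappa^{-1}$ times the expected product of their functions. All variances equal one by (7). The sequences $\mathbb E[Z_jZ_{j+1}]$ and $\mathbb E[Z_jZ_j']$ are iterates of $\Psi$ and $\Xi$, so they converge to $1$ and $q$.

For fixed $j$, Lemma A.6 provides unit vectors $b_{j+1},b'_{j+1}$ with inner product $\mathbb E[Z_{j+1}Z'_{j+1}]$, such that
$$
\|Gb_{j+1}-z_{j+1}-\rho(z_j,T)\|=o_p(\sqrt n).
$$
By the definition of $\rho$, the vector $z_j+\rho(z_j,T)+\mathbf Ua_*-s_*(T_i\wedge t_*)_i$ lies in $K_{t_*}$. Therefore
$$
\Delta_{t_*}\big((a_*,b_{j+1}),s_*\big)\le\frac{\|z_{j+1}-z_j\|}{\sqrt n}+o_p(1)=\sqrt{2-2\,\mathbb E[Z_jZ_{j+1}]}+o_p(1).
$$
The same bound holds for $b'_{j+1}$ with the clocks of the second draw.

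Letting $j=j_n\to\infty$ slowly enough gives a critical sequence for each draw, and the inner product of their unit vectors tends to $q$. By (12) and Lemma A.5(3), these vectors are within $o_p(1)$ of $\beta_2^*/\|\beta_2^*\|$ and $\beta_2^{**}/\|\beta_2^{**}\|$. This proves the last limit in (4). ∎

### A.4 Proof of Theorem 4.1

Let $L_0(\beta)=n^{-1}\sum_iE_i\log(1+e^{-(M\beta)_i})$, which is minimized by $\beta^{\rm BB}$. We have
$$
L(\beta)\ge L_0(\beta)\ge\frac1n\sum_iE_i\,((M\beta)_i)_-.
$$
By Lemma A.5(1) at $t=0$ and (5), the last expression is at least $\|\beta\|/C_n$ for all $\beta$, with $C_n=O_p(1)$. Since $L(0)=O_p(1)$, both minimizers exist w.h.p. and have norm $O_p(1)$.

On a fixed ball, Lemma A.2 and Cauchy–Schwarz give, uniformly,
$$
0\le L-L_0\le\frac1n\sum_i(A_i'+B_i)(1+|(M\beta)_i|)=o_p(1).
$$
Hence $L_0(\beta^*)-L_0(\beta^{\rm BB})=o_p(1)$. It remains to show that, on each fixed ball, $L_0$ is w.h.p. strongly convex with a fixed modulus. We follow the argument of Sur et al. (2019).

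For small $\delta$, consider all sets $I$ of $\lceil(1-\delta)n\rceil$ rows. Since $\mathbb E\|X\|^2<\infty$, w.h.p. $\mathbf U_I^\top\mathbf U_I\succeq(n/2)I_k$ for all such $I$. Projecting $G_I$ off the columns of $\mathbf U_I$ gives a standard Gaussian $(|I|-k)\times d$ matrix. Its least singular value is below $\sqrt{|I|-k}-\sqrt d-u$ with probability at most $e^{-u^2/2}$. Because $\kappa<1/2$, a union bound over $I$ shows that, for small $\delta$, all these singular values are of order $\sqrt n$ w.h.p. Together with $\|G\|_{\rm op}\le C\sqrt n$, this gives $M_I^\top M_I\succeq cnI_p$ for all $I$ and some $c>0$.

For every $\beta$ in a fixed ball, all but $\delta n$ rows have $E_i\ge\delta/3$ and $|(M\beta)_i|$ bounded by a constant. The Hessian $n^{-1}\sum_iE_i\eta'((M\beta)_i)x_ix_i^\top$ is therefore uniformly positive definite on the ball. ∎

### A.5 Proof of Theorem 4.3

For large $n$, the matrix $W=GG^\top$ is invertible, and the roots are the solutions of $M\beta=c$, where $c=(c_i)_i$. The minimum-norm solution is
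$$
\beta_1^*=(I_k+\mathbf U^\top W^{-1}\mathbf U)^{-1}\mathbf U^\top W^{-1}c,\qquad \beta_2^*=G^\top W^{-1}(c-\mathbf U\beta_1^*).
$$
For $v$ independent of $G$, $v^\top W^{-1}v$ has the law of $\|v\|^2/\chi^2_{d-n+1}$. By polarization,
$$
v^\top W^{-1}\tilde v=\frac{v^\top\tilde v}{n(\kappa-1)}+o_p(1)
$$
whenever $(v,\tilde v)$ is independent of $G$ and has norm $O_p(\sqrt n)$. The gamma representation in Lemma A.2 shows that $\gamma c_i$ equals an $\mathrm{Exp}(r_i)$ variable plus a term tending to zero in $L^2$.

Apply the last display to the columns of $\mathbf U$ and the vectors $\gamma c$ of both draws. Since $\mathbb E[UU^\top]=I_k$, we obtain $\gamma\beta_1^*\to\mathbb E[TU]/\kappa=\theta$ and
$$
\gamma^2\|\beta_2^*\|^2\to\frac{\mathbb E(T-\theta^\top U)^2}{\kappa-1},\qquad
\gamma^2\beta_2^{*\top}\beta_2^{**}\to\frac{\mathbb E(r^{-1}-\theta^\top U)^2}{\kappa-1},
$$
all in probability. This proves (4). Finally, $q>0$ because $\mathbb P(\theta^\top U\le0)>0$, and $q<1$ because $T$ has positive conditional variance. ∎

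### A.6 Proof of Theorem 4.4

Let $b$ and $b'$ be the unit vectors along $\beta_2^*$ and $\beta_2^{**}$, set to zero when undefined. Put $\bar b=\mathbb E[b\mid\mathcal D_n]$ and $\xi_n=\tilde x_0^\top\bar b$. Since $b^\top b'\to q$ in $L^1$, taking conditional expectations gives $b^\top\bar b\to q$ and $\|\bar b\|^2\to q$. Hence $\xi_n$ has the stated limit, $\|b-\bar b\|^2\to1-q$ and $\|b-b'\|^2\to2(1-q)$.

Let $\varphi_n(u)$ be the characteristic function of $\tilde x_0^\top(b-\bar b)$ given $(\mathcal D_n,x_0)$. Integrating over $\tilde x_0$ gives
$$
\mathbb E\varphi_n(u)=\mathbb Ee^{-u^2\|b-\bar b\|^2/2}\to e^{-u^2(1-q)/2},\qquad
\mathbb E|\varphi_n(u)|^2=\mathbb Ee^{-u^2\|b-b'\|^2/2}\to e^{-u^2(1-q)}.
$$
Thus $\varphi_n(u)\to e^{-u^2(1-q)/2}$ in $L^2$. With the first limit in (4), this proves the Gaussian limit.

By the second limit in (4), $\|\beta_2^*\|\to\infty$ in probability. Therefore
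$$
\mathbb E[\eta(x_0^\top\beta^*)\mid\mathcal D_n,x_0]=\Phi\Big(\frac{a_*^\top X_0+\xi_n}{\sqrt{1-q}}\Big)+o_p(1).
$$
Since $q>0$, the numerator has a continuous limit law. The classifier thus agrees w.h.p. with the sign of the numerator, which gives the error formula. ∎

## B Proofs for Section 5

We use the identities $\nabla_aR_t=-2\,\mathbb E[\rho_tU]$ and $\partial_sR_t=2\,\mathbb E[\rho_t\,(T\wedge t)]$. With $\phi$ the standard normal density, they give
$$
\nabla_aR_t(0,0)=-2\phi(0)\,\mathbb E[e^{-r\Lambda(t)}U],\qquad \partial_sR_t(0,0)=2\phi(0)\,t\,\mathbb P(T\ge t).\tag{13}
$$

### B.1 Proof of Corollary 5.1

At $\varepsilon=0$, we have $r=1/2$, and the label is independent of $(X,T)$. By (13), the minimizer of $R_t$ is $(0,0)$, so $h(t)=1-e^{-\Lambda(t)/2}/2$. In case 1, $t_*$ therefore exists and satisfies $e^{-\Lambda(t_*)/2}=2-2\kappa$.

The function $R_t(a,s)$ and its first two derivatives in $(a,s)$ are jointly continuous in $(\varepsilon,t,a,s)$. By strict convexity of $R_t$ and strict monotonicity of $h$, the triple $(t_*,a_*,s_*)$ exists for small $\varepsilon$ and is continuous at $\varepsilon=0$. The derivative $\partial_sR$ stays positive nearby, so $s_*=0$ for small $\varepsilon$.

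The Hessian in $a$ tends to $2\,\mathbb P(T<t_*\text{ or }Z<0)I_k=2\kappa I_k$. Writing $\Lambda=\Lambda(t_*)$,
$$
\begin{aligned}
\mathbb E[e^{-r\Lambda}(2y-1)\mid X]&=e^{-\Lambda/2}\big\{(\tfrac12+\varepsilon f)e^{\varepsilon\Lambda f_{\rm AI}}-(\tfrac12-\varepsilon f)e^{-\varepsilon\Lambda f_{\rm AI}}\big\}\\
&=\varepsilon e^{-\Lambda/2}(2f+\Lambda f_{\rm AI})+O(\varepsilon^3).
\end{aligned}
$$
Expanding the first-order condition around $a=0$ and using (13) yields
$$
a_*=\frac{4\phi(0)(1-\kappa)}{\kappa}\,\varepsilon\,\mathbb E\Big[X\Big(f+f_{\rm AI}\log\frac1{2-2\kappa}\Big)\Big]+o(\varepsilon).
$$

In case 2, Theorem 4.3 gives $\theta=4\varepsilon\kappa^{-1}\mathbb E[X(f+f_{\rm AI})]+O(\varepsilon^3)$ and $s_*\to\sqrt{(\kappa-1)/8}$. ∎

### B.2 Proof of Corollary 5.2

Here $(U,r)=(1,1-p_1)$ with probability $p_0$, and $(U,r)=(-1,p_1)$ otherwise. The limiting error is $p_0\Phi(-a_*/\sqrt q)+(1-p_0)\Phi(a_*/\sqrt q)$, which exceeds $1/2$ exactly when $a_*<0$.

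Fix $t>0$, let $a$ minimize $R_t(\cdot,0)$, and write $\rho_t=\rho_t(Z+aU,T)$ and $P=\mathbb E[\rho_t\mathbf 1\{T\ge t\}]$. The condition $\mathbb E[\rho_tU]=0$ reads
$$
a\,\mathbb P(T<t)=\mathbb E[\rho_tU\mathbf 1\{T\ge t\}],
$$
so $|a|\,\mathbb P(T<t)\le P$. Consequently,
$$
\tfrac12\,\partial_sR_t(a,0)=tP-a\,\mathbb E[UT\mathbf 1\{T<t\}]\ge0,
$$
and $(a,0)$ minimizes $R_t$. By convexity and (13), $a$ has the sign of $p_0e^{-(1-p_1)t}-(1-p_0)e^{-p_1t}$. This is negative exactly when
$$
t>t_c=\frac{\log\{p_0/(1-p_0)\}}{1-2p_1}.
$$
At $t_c$ the minimizer is $(0,0)$, so
$$
h(t_c)=1-\tfrac12\,\mathbb Ee^{-rt_c}=1-(1-p_0)e^{-p_1t_c}.
$$
Since $h$ is strictly increasing, $a_*<0$ if and only if $\kappa>h(t_c)$, which is the stated threshold.

For $\kappa>1$, $a_*$ has the sign of $\mathbb E[U/r]=p_0/(1-p_1)-(1-p_0)/p_1$. This is negative exactly when $p_0+p_1<1$. ∎
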